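# An Inverse-Logarithmic Margin above 1 − 1/e for Uncapacitated Online Submodular Welfare under Known I.I.D. Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the assignment of online workers to offline tasks with monotone submodular valuations. Workers arrive i.i.d. from a known distribution with arbitrary rates, and each serves at most one task. For uncapacitated tasks, the optimal worst-case competitive ratio is $1-1/\mathsf e$. Xu (2024) exceeded it by $\Theta(\mathsf e^{-\Delta})$ for coverage valuations and integral rates, where $\Delta$ bounds the expected number of workers covering any one skill.

We show that the margin is far larger. If tasks are uncapacitated and each has at most $L$ arriving neighbors in expectation, then some policy has ratio $1-1/\mathsf e+\Omega(1/\log L)$, for all monotone submodular valuations. The policy is not claimed to run in polynomial time. On coverage instances with non-integral rates, no policy beats $1-1/\mathsf e+O(\log\log L/\log L)$, so the margin is determined up to a factor $\log\log L$. For uncapacitated coverage with $K$ skills, our margin is $\Omega(1/\log(K\Delta))$.

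## 1. Introduction

Crowdsourcing platforms staff tasks with workers who appear one at a time and must be placed at once. A second worker with the same skills adds little to a task, so the value of a team is naturally a coverage function or, more generally, a submodular function.

Under i.i.d. arrivals, Greedy earns a $1-1/\mathsf e$ fraction of the offline optimum (Kapralov et al., 2013). No policy does better in the worst case, even with unlimited computation (Udwani & Wajc, 2026). Xu (2024) proposed studying the ratio as a function of how many workers compete to cover a skill. That work obtained a margin above $1-1/\mathsf e$ that decays exponentially in this parameter. It left open both the extension to submodular valuations and hardness for general parameter values.

We address both questions for uncapacitated tasks and arbitrary arrival rates. The margin turns out to decay only logarithmically.

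### 1.1. Main Model

There is a finite bipartite graph $(I,J,E)$ of tasks and worker types. Task $i$ has neighborhood $\mathcal N_i$ and a monotone submodular valuation $f_i$ on subsets of $\mathcal N_i$, with $f_i(\emptyset)=0$. Repeated types and non-neighbors add nothing.

Each arriving worker is irrevocably assigned to one task or rejected. The objective is $\sum_i f_i(\text{workers assigned to }i)$. *Tasks have no capacity limit unless we say otherwise.* The policy knows the instance, and its running time is unrestricted.

**KIID Arrivals.** In each of $T$ rounds, independently, a worker of type $j$ arrives with probability $r_j/T$. The rates $r_j>0$ sum to $T$ and need not be integers.

**Parameters.** The *load* is $L=\max_i\sum_{j\in\mathcal N_i}r_j\le T$. The *degree* $d$ is the largest number of tasks adjacent to one type.

In a *coverage* instance, $f_i$ is the total weight of the skills covered, out of $K$ skills. Its *frequency* $\Delta$ is the largest total rate of the neighbors of a task that cover one skill. For unit rates this is the parameter of Xu (2024). After deleting edges that cover no skill, $\Delta\le L\le K\Delta$.

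### 1.2. Preliminaries

**Competitive Ratio (CR).** The CR of a policy is its expected value divided by the expected offline optimum OPT. We analyze our policies under *Poisson arrivals*, where type $j$ arrives at rate $r_j$ during $[0,1]$. Appendix C transfers the results to $T$ rounds.

Throughout, $\varepsilon>0$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ inside the proofs are absolute and independent of $\varepsilon$.

**Prices.** We call a copy of a type a *point*, and write $g(A\mid B)=g(A\cup B)-g(B)$. Let $g$ be monotone submodular with $g(\emptyset)=0$, and let $O$ be an ordered set of points. The *price* of $p\in O$ is $g(p\mid O_{<p})$, where $O_{<p}$ is the set of its predecessors. By submodularity,

$$g(A)\ge\sum_{p\in A}g(p\mid O_{<p})\qquad\text{for all }A\subseteq O,\tag{1}$$

with equality for $A=O$.

**Benchmark.** A *reference rule* maps each vector $N$ of type counts to an allocation, giving $n_{ij}(N)\in\{0,1\}$ points of type $j$ to task $i$.

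A *labeled sample* $Z$ has independent counts $N_j\sim\mathsf{Pois}(r_j)$, with its points in a fixed order. Each point is labeled by the task that receives it, or by $0$ if it is unassigned. Labels are permuted uniformly within each type.

Let $O_i$ be the set of points labeled $i$, and put $V_i=\mathsf E f_i(O_i)$ and $V=\sum_iV_i$. Let $r_jq_{\sigma j}$ be the expected number of type-$j$ points with label $\sigma\in I\cup\{0\}$. Then $q_{\cdot j}$ is a distribution, and $q_{ij}<1$ for every task $i$. We ignore edges with $q_{ij}=0$.

The next lemma is a variant of the Poisson-clock argument of Calinescu et al. (2007). A *Poisson set* is a set of points with independent Poisson type counts.

**Lemma 1.** *Let $g$ be as above. Let $O$ be a random ordered set of finite expected size, whose points carry uniformly bounded random numbers $z(p)\ge0$. Let $X$ be a Poisson set in which type $j$ has mean $\mathsf E\sum_{p\in O\text{ of type }j}z(p)$. Then*

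$$\mathsf E g(X)\ge \mathsf E\sum_{p\in O}g(p\mid O_{<p})\,\big(1-\mathsf e^{-z(p)}\big).$$

*Proof.* Put $O^u=\{p\in O:z(p)>u\}$. Build $X$, independently of $O$, by decreasing $u$ to $0$ and adding each type at rate equal to its expected count in $O^u$. Let $X_u$ be the set built so far and $G(u)=\mathsf E g(X_u)$. For almost all $u$,

$$-G'(u)=\mathsf E\sum_{p\in O^u}g(p\mid X_u)\ge \mathsf E g(O^u)-G(u).$$

Hence $G(0)\ge\int_0^\infty \mathsf e^{-u}\,\mathsf E g(O^u)\,du$. Now apply (1) to $O^u$. ☐

**The Static Policy.** STATIC labels each arrival of type $j$ independently according to $q_{\cdot j}$. Define the *gap* of a random allocation to be $V$ minus its expected value. Lemma 1 with $z\equiv s$, applied to the marginal valuations, gives the following fact.

> **(G)** Adding the picks of STATIC from an independent period of length $s$ turns a gap $\Gamma$ into a gap of at most $\mathsf e^{-s}\Gamma$.

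Let $S_i$ be the set that STATIC gives to task $i$ during $[0,t_0]$. With $Z$ independent of $S_i$, define $v_{ij}$, $\pi_{ij}$ and $P_j$ by

$$v_{ij}=\mathsf E f_i(j\mid S_i),\qquad r_jq_{ij}\pi_{ij}=\mathsf E\!\!\sum_{p\in O_i\text{ of type }j}\!\! f_i(p\mid S_i\cup O_{i,<p}),\qquad P_j=\sum_iq_{ij}\pi_{ij}.$$

Thus $\pi_{ij}\le v_{ij}\le f_i(j)$. For an edge set $A$, put $\pi(A)=\sum_{(i,j)\in A}r_jq_{ij}\pi_{ij}$, and define $v(A)$ likewise. Let $W=\pi(E)=\sum_jr_jP_j$.

**Lemma 2.** *Either STATIC earns at least $(1-1/\mathsf e+\varepsilon/12)V$, or some $t_0\in[1/4,1/2]$ satisfies*

$$V/3\le W\le V\qquad\text{and}\qquad v(E)-W\le3\varepsilon W.\tag{2}$$

*Proof.* Let $F(t)$ be the expected value of STATIC at time $t$. For $t_0=t$ we have $F'(t)=v(E)\ge W$. Also $W=\sum_i\mathsf E f_i(O_i\mid S_i)$, which lies in $[V-F(t),V]$.

If $v(E)-W\ge\varepsilon V$ throughout $[1/4,1/2]$, integration gives $F(1)\ge(1-1/\mathsf e+\varepsilon/(4\mathsf e))V$. The first alternative also holds if $F(1)\ge2V/3$. In the remaining case, (2) holds for some $t_0$. ☐

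Sections 2 and 3 fix such a $t_0$. Given $\theta\in(0,1]$, call an edge *heavy* if $q_{ij}\ge\theta$, and *expensive* if $\pi_{ij}>2P_j$. Denote these edge sets by $\mathcal H$ and $\mathcal X$.

### 1.3. Overview of Algorithms and Techniques

**The Policy TILT (Algorithm 1).** Suppose heavy and expensive edges carry a constant share of $W$. An expensive edge can simply be used more often. On a heavy edge, a worker that the task already holds has a fair chance of belonging to its offline team, so it need not be supplied again. TILT turns these two effects into a margin proportional to $\theta$.

**The Policy MIMIC (Algorithm 2).** Otherwise we try to reproduce online a random $w$-fraction of the entire offline allocation, with $w$ of order $1/\log L$. We call one such attempt a *run*. Points of one offline team lose none of their price to each other, whereas independent picks do. A run therefore gains about $w^2/2$ over STATIC. There is time for $\Omega(1/w)$ runs, which gives a margin $\Omega(w)$.

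### 1.4. Motivation for the Second Algorithm MIMIC

Past offline labels reveal information about future arrivals. A simulation of the offline allocation therefore asks for types at rates that differ from the true rates. Three ideas control this mismatch.

First, a label has entropy $O(\log L)$, so a $w$-fraction of the labels reveals only $O(w\log L)$ information per worker. We process types in decreasing order of $P_j$, so that many cheap labels cannot distort the rates of a few valuable types.

Second, the remaining mismatch is a small constant, which still dwarfs the margin. We cancel it exactly in expectation with a correction period.

Third, a task's own picks might create a surplus of exactly the workers that those picks make redundant. A martingale bound on the influence of individual picks rules this out on edges that are not heavy.

### 1.5. Comparison against the Work of Xu (2024)

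For coverage, integral rates and uncapacitated tasks, Xu obtains the ratio $(1-\mathsf e^{-\tau})/\tau$ with $\tau=1-\mathsf e^{-\Delta}$. This equals $1-1/\mathsf e+\Theta(\mathsf e^{-\Delta})$. The margin comes from the chance that no worker with a given skill arrives. Ours comes from correlations in the offline allocation, which a linear program on marginals does not record.

Our correction period is in the spirit of Xu's attenuations, since both force marginals to equal preset values. Xu's policies are efficient and handle arbitrary capacities. We make neither claim.

### 1.6. Comparison against Udwani & Wajc (2026) and Abdi et al. (2026)

Udwani and Wajc proved the unconditional $1-1/\mathsf e$ bound using coverage functions with sparse hidden groups. Abdi et al. adapted that construction to the submodular secretary problem with $k$ selections. They obtained the upper bound $1-1/\mathsf e+O(\log\log k/\log k)$ and left the correct rate in their model open.

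Theorem 2 below is a quantitative form of the same construction, included for completeness. Our main contribution is Theorem 1. It shows that in the welfare problem this slow convergence is forced on every hard family.

### 1.7. Main Contributions

**Theorem 1.** *[Sections 2 and 3, Appendices A–C] There is an absolute constant $c>0$ such that every KIID instance with monotone submodular valuations, uncapacitated tasks and unit-capacity workers admits a policy with CR at least*

$$1-\frac1{\mathsf e}+c\cdot\max\Big\{\frac1{\ln(L+2)},\ \frac1d\Big\}.$$

**Remarks on Theorem 1.** (1) The logarithmic bound does not depend on $T$, on the numbers of tasks and types, or on the range of the values. To our knowledge, the best previous margin for general submodular valuations and arbitrary rates was $\Theta(1/T)$, from the bound $1-(1-1/T)^T$ for Greedy.

(2) An instance on which no policy beats $1-1/\mathsf e+\delta$ must have $L+2\ge \mathsf e^{c/\delta}$.

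(3) For coverage, the margin is at least $c/\ln(K\Delta+2)$. This remains true when tasks have capacities of at least $K$, because skipping workers who cover no new skill keeps every team within size $K$.

**Theorem 2.** *[Appendix D] There is an absolute constant $C$ with the following property. For all $D\ge16$ and $b\in\mathbb N\cup\{\infty\}$, there is an unweighted coverage instance with task capacity $b$, with $\Delta\le L\le D$ and with $K\le\ln^5D$, on which every policy has CR at most*

$$1-\frac1{\mathsf e}+C\Big(\frac{\ln\ln D}{\ln D}+\frac1b\Big).$$

**Remarks on Theorem 2.** (1) For uncapacitated tasks and arbitrary rates, the two theorems determine the optimal margin as a function of $L$ up to a factor $O(\log\log L)$. They do the same as a function of $\Delta$ for coverage with $K\le\Delta^{O(1)}$.

(2) The hard instances have rates below one. We do not claim that the margin is tight for integral rates.

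**Other Related Work.** Vera & Banerjee (2019) use the posterior of the offline optimum for online packing. Russo & Van Roy (2016) bound the regret of posterior sampling by an entropy. Revealing a random fraction of the variables and applying the chain rule is familiar from correlation rounding (Raghavendra & Tan, 2012). Hidden-group instances go back to Babaioff et al. (2007), and the associated set systems to Feige (1998).

## 2. A Policy for Heavy and Expensive Edges: TILT

Let $\gamma=1/\lceil4/\theta\rceil$. Set $\gamma_{ij}=\gamma$ on heavy edges and $\gamma_{ij}=0$ otherwise. Form $A_i\subseteq S_i$ by keeping each type-$j$ point with probability $\gamma_{ij}/(t_0q_{ij})\le1$. Then $A_i$ is a Poisson set with means $\gamma_{ij}r_j$, and the pairs $(S_i,A_i)$ are independent across tasks.

Complete $A_i$ to a full sample $N$ by adding fresh Poisson points with means $(1-\gamma_{ij})r_j$, and label it by the reference rule. Let $\widetilde O_i$ be the set of *fresh* points labeled $i$. Define

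$$x_{ij}=\mathsf E\Big[\frac{n_{ij}(N+\mathbf 1_j)}{N_j+1}\ \Big|\ A_i\Big]\in[0,1].$$

We use the identity $\mathsf E[Y\,h(Y)]=\mathsf E[Y]\,\mathsf E[h(Y+1)]$ for Poisson $Y$. It shows that $\mathsf E x_{ij}=q_{ij}$. It also shows that, given $A_i$, the set $\widetilde O_i$ has $(1-\gamma_{ij})r_jx_{ij}$ points of type $j$ in expectation. Moreover,

$$\operatorname{Var}(x_{ij})\le\gamma\, q_{ij}(1-q_{ij}).\tag{3}$$

To see this, split $N$ into $1/\gamma$ i.i.d. parts, with $A_i$ a function of the first. The fraction defining $x_{ij}$ lies in $[0,1]$, so its variance is at most $q_{ij}(1-q_{ij})$. Its centered conditional expectations given the individual parts are mutually orthogonal projections with equal variance. This gives (3).

Let $a\le\kappa\le1/60$ be constants, chosen in Appendix A.

> **Algorithm 1 (TILT).** Run STATIC outside $[t_0,t_0+1/10]$. At time $t_0$, compute the following for each type $j$. The index $j$ is omitted, $k$ ranges over tasks, and $\delta_0=0$.
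>
> $$\delta_k=(1-\gamma_k)(x_k-q_k),\qquad U_\sigma=\sum_{k\ne\sigma}\frac{\delta_k}{1-q_k},\qquad Q=\sum_{k:(k,j)\in\mathcal X}q_k,$$
>
> $$y_\sigma=q_\sigma+a\delta_\sigma+q_\sigma\big(\kappa\,\mathbf 1[(\sigma,j)\in\mathcal X]-\kappa Q-aU_\sigma\big).$$
>
> During $[t_0,t_0+1/10]$, label arrivals of type $j$ according to $y$ if $\sum_kx_k\le1+1/(10a)$. Otherwise reject them.

**Lemma 3.** *TILT is valid.*

*Proof.* Since $\sum_\sigma q_\sigma U_\sigma=\sum_k\delta_k$, the $y_\sigma$ sum to one. At most one task has $q_k>1/2$, and its term in $U_\sigma$ is at most $1$. So $U_\sigma\le1+2\sum_kx_k$, and $aU_\sigma\le1/4$ whenever $y$ is used. Hence $y_\sigma\ge q_\sigma(3/4-a-\kappa)\ge0$. ☐

**Proposition 1.** *[Appendix A] Assume (2) and $\pi(\mathcal H\cup\mathcal X)\ge\varepsilon W$. Then TILT earns at least $(1-1/\mathsf e+c_\varepsilon\theta)V$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

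## 3. A Posterior Sampling Policy: MIMIC

In this section, $L\ge1/\varepsilon$ is an upper bound on the load and $\theta=\varepsilon^2/\ln L$. We assume (2), that $\pi(\mathcal H\cup\mathcal X)<\varepsilon W$, and the following two properties. Appendix C arranges both by trimming the optimal rule.

- **(R1)** Every edge with $q_{ij}>0$ has $q_{ij}\ge1/L^2$. Thus each type has at most $L^2+1$ possible labels.
- **(R2)** There are numbers $B_i$ with $\sum_iB_i\le4LV$ such that $f_i(j)\le B_i$ whenever $q_{ij}>0$.

### 3.1. Levels and Blocks

The *level* of a type with $P_j>0$ is the integer $\ell$ with $2^{-\ell-1}<P_j\le2^{-\ell}$. A *block* consists of the types in $M$ consecutive levels.

**Lemma 4.** *For some $M=O(\varepsilon^{-1}\ln L)$, there are a partition of the levels into blocks, a* home block *for each task, and a set of* regular *edges with the following properties.*

- *Every regular edge $(i,j)$ has $q_{ij}<\theta$ and $v_{ij}\le4P_j$, and $j$ lies in the home block of $i$.*
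- *The set $\mathcal I$ of the remaining, irregular, edges has $v(\mathcal I)=O(\varepsilon)W$.*

*Proof.* Declare the following edges irregular.

- Edges with $v_{ij}>2\pi_{ij}$. By (2), their $v$-weight is at most $6\varepsilon W$.
- Other edges that are heavy, are expensive, or have $\pi_{ij}<\varepsilon P_j$. Their $v$-weight is at most $4\varepsilon W$.
- Edges with $v_{ij}\le B_i/L^3$. Their $v$-weight is at most $\sum_iB_i/L^2\le12\varepsilon W$.

Every remaining edge has $q_{ij}<\theta$, $v_{ij}\le4P_j$ and $B_i/(4L^3)<P_j\le B_i/\varepsilon$. The remaining neighbors of a task therefore lie within $k=O(\ln L)$ consecutive levels.

Take $M=\lceil k/\varepsilon\rceil$ and cut the levels into blocks with a uniformly random offset. Each task's range is cut with probability at most $\varepsilon$. Fix an offset for which the edges of the cut tasks have $v$-weight at most $\varepsilon v(E)$, and declare those edges irregular too. The home block of an uncut task is the block containing its range. Other tasks get an arbitrary home block. ☐

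### 3.2. Posterior Rates

Give each point of $Z$ an independent *clock*, uniform on $[0,1]$. Fix $0\le t\le u\le1/2$ and a type $j$ of level $\ell$. The *view* of $j$ at $(u,t)$ is the multiset of (type, label) pairs of the following points in the block of $j$:

- points of level less than $\ell$ with clock at most $u$;
- points of level $\ell$ with clock at most $t$.

Define

$$\mu_{\sigma j}(u,t)=2\,\mathsf E\big[\#\{\text{points of type }j,\text{ label }\sigma,\text{ clock}>1/2\}\ \big|\ \text{view}\big],\qquad \mu_j=\sum_\sigma\mu_{\sigma j}.$$

Given the view, the unseen points of level $\ell$ have independent uniform clocks on $(t,1]$. The clock values of the seen points carry no further information. Thus $\mu_{\sigma j}(u,t)$ is the conditional rate at which a pair $(j,\sigma)$ enters the view as $t$ grows. Also $\mathsf E\mu_j=r_j$.

For a point $p$, let $\mu_j^{-p}(u,t)$ be the same function evaluated on the view with $p$ deleted. It does not depend on the clock of $p$.

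**Lemma 5.** *There is $w\in[\theta,2\theta]$ such that, for $t$ uniform on $[0,w]$ and all rates evaluated at $(w,t)$,*

$$\sum_jP_j\,\mathsf E\big(\sqrt{\mu_j}-\sqrt{r_j}\big)^2=O(\varepsilon^2)W,\tag{4}$$

$$\sum_jP_j\,\mathsf E\sum_{p\in Z}\Big(\sqrt{\mu_j}-\sqrt{\mu_j^{-p}}\Big)^2=O(\varepsilon^2)W.\tag{5}$$

*Proof.* Let $\phi(x,y)=x\ln(x/y)-x+y$, and note that $\phi(x,y)\ge(\sqrt x-\sqrt y)^2$.

**An entropy bound.** Fix a level $\ell$. For $j$ in this level, let $N_j^*$ count the type-$j$ points with clock above $1/2$. These counts are independent $\mathsf{Pois}(r_j/2)$ variables, and they are independent of the unlabeled view. Writing $\mathrm I$ for mutual information and $\mathrm H$ for entropy, (R1) gives

$$\sum_j\mathrm I(N_j^*;\text{view})\le \mathrm I(N^*;\text{view})\le \mathrm H(\text{view}\mid\text{unlabeled view})\le u\ln(L^2+1)\sum_{j'}r_{j'}.$$

Here $j'$ ranges over the types of the block with level at most $\ell$.

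Any law with mean $x$ has relative entropy at least $\phi(x,y)$ with respect to $\mathsf{Pois}(y)$. Hence $\mathrm I(N_j^*;\text{view})\ge\frac12\mathsf E\phi(\mu_j,r_j)$. Multiply by $2^{-\ell}$ and sum over all levels. Each $r_{j'}$ receives total weight at most $4P_{j'}$. So, for $u\le2\theta$,

$$\sum_jP_j\,\mathsf E\phi\big(\mu_j(u,t),r_j\big)\le8u\ln(L^2+1)\,W=O(\varepsilon^2)W.\tag{6}$$

This proves (4) for every $w\le2\theta$.

**The influence of one point.** Fix $j$ and $x\in(0,1]$. The process $Y_u=\mu_j(u,xu)$, for $u\in[\theta,2\theta]$, is a martingale. Hence, for $u<u'$,

$$\mathsf E\phi(Y_{u'},Y_u)=\mathsf E\phi(Y_{u'},r_j)-\mathsf E\phi(Y_u,r_j).$$

By Bayes' formula, the posterior for a fixed view is continuous in $u$. So $Y$ jumps only when a point $p$ enters the view, and it then jumps from $\mu_j^{-p}$ to $\mu_j$. Sum the last identity over finer and finer partitions. Fatou's lemma gives

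$$\mathsf E\sum_{\text{jumps}}\big(\sqrt{Y_u}-\sqrt{Y_{u-}}\big)^2\le \mathsf E\phi(Y_{2\theta},r_j).$$

Given $Z$ and the other clocks, the entry time of $p$ has density $\Pr[p\text{ is in the view at }u]/u$. The left side therefore equals

$$\int_\theta^{2\theta}\mathsf E\sum_{p\in Z}\Big(\sqrt{\mu_j(u,xu)}-\sqrt{\mu_j^{-p}(u,xu)}\Big)^2\,\frac{du}u .$$

Multiply by $P_j$, sum over $j$, average over $x$, and use (6). Since $\int_\theta^{2\theta}du/u=\ln2$, some $u=w$ satisfies (5). ☐

### 3.3. The Policy

Fix this $w$ and let $n=\lfloor1/(40w)\rfloor$. Since $Mw=O(\varepsilon)$, we have $(n+M)w\le1/20$.

> **Algorithm 2 (MIMIC).** Perform the following independently for each block and each run $k=1,\dots,n$, starting with an empty list.
>
> **Mimicking.** Types in the $s$-th level of the block use the window of length $w$ that starts at $1/2+(k+s-2)w$. At time $t$ into this window, compute $\mu_{\sigma j}(w,t)$, using the current list as the view.
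>
> - *Adopt* an arrival of type $j$ with probability $\min(1,\mu_j/r_j)$. Give it label $\sigma$ with probability $\mu_{\sigma j}/\mu_j$, assign it accordingly, and append it to the list.
> - An arrival that is not adopted is *spare*. Assign it according to $q_{\cdot j}$ and do not list it.
> - Generate fictitious *phantom* points of type $j$ at rate $(\mu_j-r_j)^+$. Label and list them like adopted points.
>
> **Correction.** In the window of length $w$ that starts at $3/4+(k-1)w$, give each type-$j$ arrival label $\sigma$ with probability $(1-\bar\psi_j)q_{\sigma j}+m_{\sigma j}$. These constants are defined below.
>
> Handle all other arrivals by STATIC.

Each level's window starts when the previous level's window ends. The list grows at exactly the rates $\mu_{\sigma j}$. It therefore has the law of the block's points of $Z$ with clock at most $w$, and in the analysis we extend it to a full sample $Z$ with clocks.

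Given $Z$ and its clocks, each listed point is a phantom with probability $(1-r_j/\mu_j)^+$, evaluated just before it is listed. Independently, the spare arrivals form a Poisson set with means $wr_j\psi_j$, where

$$\psi_j=\frac1{wr_j}\int_0^w\big(r_j-\mu_j(w,t)\big)^+dt\in[0,1].$$

Put $\bar\psi_j=\mathsf E\psi_j$ and

$$m(p)=\Pr[p\text{ is a phantom}\mid Z,\ \text{clock}(p)\le w],\qquad m_{\sigma j}=\frac1{r_j}\,\mathsf E\!\!\sum_{p\text{ of type }j,\text{ label }\sigma}\!\!m(p)\ \le\ q_{\sigma j}.$$

**Lemma 6.** *MIMIC is valid. In each run, every edge $(i,j)$ with $P_j>0$ is used $2wr_jq_{ij}$ times in expectation.*

*Proof.* The windows of any one type are disjoint and lie after $t_0$. Since $\mathsf E\mu_j=r_j$, we have $\mathsf E(\mu_j-r_j)^+=\mathsf E(r_j-\mu_j)^+$. Thus $\sum_\sigma m_{\sigma j}=\bar\psi_j$, and the correction probabilities sum to one.

In units of $wr_j$, adopted points contribute $q_{ij}-m_{ij}$ and spare points contribute $\bar\psi_jq_{ij}$. The correction contributes $(1-\bar\psi_j)q_{ij}+m_{ij}$. These add up to $2q_{ij}$. ☐

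**Proposition 2.** *[Appendix B] Under the assumptions of this section, MIMIC earns at least $(1-1/\mathsf e+\Omega(\theta))V$.*

## 4. Conclusions and Future Work

For uncapacitated tasks and arbitrary rates, the optimal margin above $1-1/\mathsf e$ lies between $\Omega(1/\log L)$ and $O(\log\log L/\log L)$. Closing this gap remains open, as does removing $K$ from the bound for coverage. We also do not know how much of the margin is attainable in polynomial time.

Our positive result does not cover binding task capacities, because the fluctuations in team size under TILT and MIMIC may cost more than the margin. In particular, we do not settle whether $1-1/\mathsf e$ is attainable for all capacities.

## References

Abdi, H., Banihashem, K., Hajiaghayi, M., Kintali, S., and Mittal, D. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

Babaioff, M., Immorlica, N., and Kleinberg, R. Matroids, secretary problems, and online mechanisms. In *SODA*, 2007.

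Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

Esfandiari, H. and Hajiaghayi, M. Prophet secretary for matroids and XOS valuations: A separation at 1−1/e and a 0.6767 guarantee for i.i.d. weights. arXiv:2611.06891, 2026.

Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

Kapralov, M., Post, I., and Vondrák, J. Online submodular welfare maximization: Greedy is optimal. In *SODA*, 2013.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

Udwani, R. and Wajc, D. Preprint on online welfare maximization, 2026. Cited as described by Esfandiari & Hajiaghayi (2026) and Abdi et al. (2026).

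Vera, A. and Banerjee, S. The Bayesian prophet: A low-regret framework for online decision making. arXiv:1901.05028, 2019.

Xu, P. Parameter-dependent competitive analysis for online capacitated coverage maximization through boostings and attenuations. In *ICML*, 2024.

## A. Proof of Proposition 1

Omitting the index $j$, write

$$y_i=a(1-\gamma_i)x_i+q_i(1-a+z_i),\qquad z_i=a\gamma_i+\kappa\,\mathbf 1[(i,j)\in\mathcal X]-\kappa Q-aU_i.$$

Let $\hat z_i\le z_i$ be obtained by replacing $U_i$ with $U_i^+$ on expensive edges.

Let $G_i$ indicate the event $\sum_{k\ne i}x_k\le1/(10a)$. When $G_i=1$, the distribution $y$ is used and $1-a+\hat z_i\ge0$. By (3) and Chebyshev's inequality, $\Pr[G_i=0]=O(a^2\gamma)$. Define $\zeta_i\ge-1$ by

$$1+\zeta_i=G_i\Big(1+\frac{\hat z_i}{1-a}\Big).$$

Both $G_i$ and $\zeta_i$ depend only on other tasks, so they are independent of $(S_i,A_i)$.

**The gain during $[t_0,t_0+1/10]$.** Condition on all pairs $(S_k,A_k)$. Apply Lemma 1 to $g=f_i(\cdot\mid S_i)$ and the following random set $O$.

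- With probability $a$, it is $\widetilde O_i$, with $z(p)=G_{ij}/10$ for $p$ of type $j$.
- Otherwise, it is an independent copy of $O_i$, with $z(p)=(1+\zeta_{ij})/10$.

The resulting Poisson means are at most those of the picks that TILT gives to $i$ in this period.

The set $S_i\cup\widetilde O_i$ contains all points labeled $i$ in the completed sample. Hence

$$V_i-\mathsf E f_i(S_i)\le \mathsf E f_i(\widetilde O_i\mid S_i)\le V_i.$$

The same bounds hold for an independent copy of $O_i$. Put $h(x)=1-\mathsf e^{-x/10}$, and let $\Gamma$ be the gap at time $t_0$. By the independence noted above, the total expected gain is at least $h(1)\Gamma+\Xi$, where

$$\Xi=(1-a)\sum_{i,j}r_jq_{ij}\pi_{ij}\,\mathsf E\big[h(1+\zeta_{ij})-h(1)\big]-O(a^2\gamma)V.$$

We have $h(1+\zeta)\ge h(1)+h'(1)\zeta-\zeta^2$ and $|\hat z|(1-G)\le\hat z^2+(1-G)$. Therefore

$$(1-a)\,\mathsf E\big[h(1+\zeta_{ij})-h(1)\big]\ge h'(1)\,\mathsf E\hat z_{ij}-O\big(\mathsf E\hat z_{ij}^2+a^2\gamma\big).$$

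**Edges that are not expensive.** Here $\mathsf E\hat z_i=a\gamma_i-\kappa Q$ and $\mathsf E\hat z_i^2=O(a^2\gamma+\kappa^2Q+a^2\,\mathsf EU_i^2)$. By (3) and independence across tasks,

$$\sum_{i:(i,j)\notin\mathcal X}q_i\pi_i\,\mathsf EU_i^2\le2P_j\sum_iq_i\sum_{k\ne i}\frac{\gamma q_k}{1-q_k}\le2\gamma P_j.$$

**Expensive edges.** The terms of $U_i$ with $q_k\le1/2$ have total variance at most $2\gamma$. The remaining term, if there is one, is at most $1$. So $\mathsf E(U_i^+)^2=O(1)$. It follows that $\mathsf E\hat z_i\ge\kappa-\kappa Q-O(a)$ and $\mathsf E\hat z_i^2=O(\kappa^2)$.

**Summing.** The definition of expensive edges gives $\sum_jr_jP_jQ_j\le\pi(\mathcal X)/2$. Thus

$$\Xi\ge h'(1)\Big(a\gamma\,\pi(\mathcal H\setminus\mathcal X)+\frac\kappa2\,\pi(\mathcal X)\Big)-O(a+\kappa^2)\,\pi(\mathcal X)-O(a^2\gamma)V.$$

Choose $\kappa$ to be a small absolute constant, and then $a$ sufficiently small in terms of $\kappa$ and $\varepsilon$. Since $\pi(\mathcal H\cup\mathcal X)\ge\varepsilon V/3$, we get $\Xi=\Omega(a\gamma\varepsilon)V$.

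Applying (G) before and after this period, the final gap is at most $(V-\Xi)/\mathsf e$. Since $\gamma\ge\theta/5$, the proposition follows. ☐

## B. Proof of Proposition 2

### B.1. A Key Lemma and Its Proof

For a block $\mathcal B$ and a set of points $Y$, let

$$R_{i,\mathcal B}(Y)=\mathsf E_Z\sum_{p\in O_i\text{ with type in }\mathcal B}f_i(p\mid Y\cup O_{i,<p}),\qquad \rho=2w-1.6w^2.$$

**Lemma 7.** *There are numbers $e_{i,\mathcal B}\ge0$ with total $O(\varepsilon)w^2W$ such that the following holds. Let $X$ be the set that one run on $\mathcal B$ assigns to $i$. Let $Y\supseteq S_i$ be any random set independent of that run on $\mathcal B$. Then*

$$\mathsf E f_i(X\mid Y)\ge\rho\,\mathsf E R_{i,\mathcal B}(Y)-e_{i,\mathcal B}.$$

*Proof.* Fix $Y$, and write $g=f_i(\cdot\mid Y)$, $O=O_i$ and $R=R_{i,\mathcal B}(Y)$. Sums over $j$ range over $\mathcal B$, and sums over $p$ range over the points of $O$ with type in $\mathcal B$. Put

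$$R^m=\mathsf E\sum_pm(p)\,g(p\mid O_{<p}),\qquad E_1=\sum_jr_j(q_{ij}\bar\psi_j+m_{ij})\,g(j)\ \ge R^m.$$

Let $C\subseteq X$ consist of the spare and correction picks.

**Step 1: The value of $C$.** Given $Z$ and its clocks, $C$ is a Poisson set with means

$$wr_j\big[(1-\bar\psi_j+\psi_j)q_{ij}+m_{ij}\big].\tag{7}$$

Apply Lemma 1 to an independent copy of $O$, with $z(p)=w\xi(p)$ and $\xi(p)=1-\bar\psi_j+\psi_j+m(p)$ for $p$ of type $j$. Averaged over the run, $\xi(p)$ equals $1+m(p)$. Also $\xi(p)^2\le1+4(\psi_j+m(p))$. Since $1-\mathsf e^{-z}\ge z-z^2/2$,

$$\mathsf E g(C)\ge(w-w^2/2)R+wR^m-2w^2E_1.\tag{8}$$

**Step 2: Adding the adopted points.** Define the *overlap*

$$c(p,A)=g(p\mid O_{<p})-g(p\mid O_{<p}\cup A)\ge0.$$

It is nondecreasing in $A$. By submodularity and telescoping,

$$c(p,A\cup A')\le c(p,A)+g(A'),\qquad \sum_pc(p,A)\le g(O)-g(O\mid A)\le g(A).\tag{9}$$

Add the adopted points to $C$ in the order of $O$. Each point $p$ contributes at least $g(p\mid O_{<p})-c(p,C)$. Given $Z$, it is adopted with probability $w(1-m(p))$. Hence

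$$\mathsf E g(X)\ge \mathsf E g(C)+w(R-R^m)-\mathsf E\sum_{p:\ \text{clock}(p)\le w}c(p,C).\tag{10}$$

**Step 3: Bounding the overlap.** The law of $C$ depends on whether $p$ is listed, so we first remove this dependence. For $x,y,r\ge0$,

$$(r-x)^+-(r-y)^+\le2\sqrt r\,\big|\sqrt x-\sqrt y\big|\le\varepsilon r+\big(\sqrt x-\sqrt y\big)^2/\varepsilon.\tag{11}$$

Define $\psi_j^{-p}$ like $\psi_j$, with $\mu_j^{-p}$ in place of $\mu_j$. Let $D_j(p)$ be the average of $\big(\sqrt{\mu_j}-\sqrt{\mu_j^{-p}}\big)^2$ over $t\in[0,w]$. By (11),

$$\psi_j\le\psi_j^{-p}+\varepsilon+\frac{D_j(p)}{\varepsilon r_j}.$$

We use this bound on regular edges, and the trivial bound $\psi_j\le\psi_j^{-p}+1$ on irregular ones.

For a vector $\psi'$, let $C^+(\psi')$ be a fresh Poisson set with means (7), where $\psi_j$ is replaced by $\psi'_j+\varepsilon$ on regular edges and by $\psi_j'+1$ on irregular edges. Given $Z$ and its clocks, we can couple $C$ inside the union of $C^+(\psi^{-p})$ and a Poisson set with means $wq_{ij}D_j(p)/\varepsilon$ on regular edges. By (9), the last term of (10) is at most

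$$\mathsf E\sum_{p:\ \text{clock}(p)\le w}c\big(p,C^+(\psi^{-p})\big)+\frac w\varepsilon E_3,\qquad E_3=\mathsf E\sum_p\ \sum_{j:(i,j)\text{ regular}}q_{ij}\,g(j)\,D_j(p).$$

The vector $\psi^{-p}$ does not depend on the clock of $p$, and it equals $\psi$ when that clock exceeds $w$. With $w'=w/(1-w)$, the first term therefore equals

$$w'\,\mathsf E\sum_{p:\ \text{clock}(p)>w}c\big(p,C^+(\psi)\big)\le w'\,\mathsf E g\big(C^+(\psi)\big)\le w'\big(\mathsf E g(C)+wE_2\big),$$

where

$$E_2=\varepsilon\sum_{j:(i,j)\text{ regular}}r_jq_{ij}\,g(j)+\sum_{j:(i,j)\in\mathcal I}r_jq_{ij}\,g(j).$$

**Step 4: Collecting terms.** Substitute this bound and (8) into (10). The terms $\pm wR^m$ cancel up to $ww'R^m\le2w^2E_1$. The coefficient of $R$ is $(1-w')(w-w^2/2)+w\ge\rho$. Thus

$$\mathsf E g(X)\ge\rho R-4w^2E_1-2w^2E_2-\frac w\varepsilon E_3.$$

The errors are linear in the values $g(j)$, with nonnegative coefficients that do not depend on $Y$. Moreover $\mathsf E_Y\,g(j)\le v_{ij}$. Define $e_{i,\mathcal B}$ by replacing $g(j)$ with $v_{ij}$, and sum over tasks and blocks.

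- By Lemma 4, the terms $E_1$ total at most $8\sum_jr_jP_j\bar\psi_j+2v(\mathcal I)$. This is $O(\varepsilon)W$, by (4) and by (11) with $y=r=r_j$.
- The terms $E_2$ total at most $\varepsilon v(E)+v(\mathcal I)=O(\varepsilon)W$.
- Regular edges have $q_{ij}v_{ij}\le4\theta P_j$, and each point belongs to at most one $O_i$. By (5), the terms $E_3$ total $O(\theta\varepsilon^2)W=O(w\varepsilon^2)W$.

The total error is therefore $O(\varepsilon)w^2W$. ☐

### B.2. Combining Blocks and Runs

Distinct pairs (run, block) and the static periods use disjoint parts of the arrival process and independent coins. Their picks are therefore independent, and we may account for them in any order. We start with the sets $S_i$, add the runs one at a time, and finish with the remaining static picks.

Consider one run and one task $i$, and let $Y$ be the task's set before that run. Add the blocks one at a time, with the home block last. Let $Y^*$ be the set just before the home block is added.

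Each $R_{i,\mathcal B}$ is nonincreasing in its argument, and types with $P_j=0$ have price zero almost surely. By Lemma 7, the expected gain of task $i$ is at least

$$\rho\,\mathsf E\sum_{\mathcal B}R_{i,\mathcal B}(Y^*)-\sum_{\mathcal B}e_{i,\mathcal B}\ \ge\ \rho\big(V_i-\mathsf E f_i(Y^*)\big)-\sum_{\mathcal B}e_{i,\mathcal B}.$$

Edges outside the home block are irregular. By Lemma 6, the quantities $\mathsf E[f_i(Y^*)-f_i(Y)]$ therefore sum over tasks to at most $2w\,v(\mathcal I)$. So one run turns a gap $\Gamma$ into a gap of at most

$$(1-\rho)\Gamma+O(\varepsilon)w^2V.$$

For small $w$, we have $1-\rho\le \mathsf e^{-2w-0.3w^2}$. Apply this to all $n$ runs, and apply (G) to the static periods, whose total length is at least $1-2nw$ for every type. The final gap is at most

$$\big(\mathsf e^{-1-0.3nw^2}+O(\varepsilon)nw^2\big)V\le\big(1/\mathsf e-\Omega(nw^2)\big)V$$

for small $\varepsilon$. Finally, $nw^2\ge\theta/80$. ☐

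## C. Proof of Theorem 1

We first prove the theorem for Poisson arrivals.

**The bound in $d$.** Use an optimal reference rule, so that $V=\mathrm{OPT}$, and set $\theta=1/(4d)$. If STATIC already has a constant margin in Lemma 2, we are done. Otherwise, the edges outside $\mathcal H\cup\mathcal X$ have $\pi$-weight at most $\sum_jr_j\cdot d\theta\cdot2P_j=W/2$. Proposition 1 then applies.

**The bound in $L$.** Increase $L$, if necessary, to a large constant depending only on $\varepsilon$. Let $q^*$ be the label frequencies of an optimal reference rule. Let $B_i$ be the least $B\ge0$ such that

$$\sum_{j:f_i(j)>B}r_jq^*_{ij}\le1/L.$$

If $B_i>0$, the corresponding sum over $f_i(j)\ge B_i$ exceeds $1/L$. So STATIC with frequencies $q^*$ earns at least $B_i(1-\mathsf e^{-1/L})$ from task $i$. Hence $\sum_iB_i\le2L\cdot\mathrm{OPT}$.

Call an edge *rare* if $f_i(j)>B_i$ or $q_{ij}^*<1/L^2$. The rare edges of each task satisfy $\sum_jr_jq^*_{ij}\le2/L$. Our reference rule is the optimal rule with all assignments along rare edges deleted. By subadditivity,

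$$\mathrm{OPT}\le V+V_{\rm rare},\qquad V_{\rm rare}=\sum_{(i,j)\text{ rare}}r_jq^*_{ij}f_i(j).$$

Each of our three policies handles every type by STATIC for at least $0.9$ units of time. None of them uses the arrivals that receive label $0$ during that time. Assign each such arrival along a rare edge $(i,j)$ with probability $q^*_{ij}/q_{0j}$. These extra picks form Poisson sets independent of all other picks.

Task $i$ gets no extra pick with probability at least $\mathsf e^{-2/L}$. It gets exactly one extra pick, of type $j$, with probability at least $0.9\,\mathsf e^{-2/L}r_jq_{ij}^*$. So if the original policy earns ALG, the modified policy earns at least

$$\mathsf e^{-2/L}\big(\mathrm{ALG}+0.9\,V_{\rm rare}\big).\tag{12}$$

If $V<\mathrm{OPT}/2$, then STATIC makes (12) at least $0.76\,\mathsf e^{-2/L}\,\mathrm{OPT}$.

Otherwise (R1) and (R2) hold. Take $\theta=\varepsilon^2/\ln L$. By Lemma 2 and Propositions 1 and 2, one of the three policies has $\mathrm{ALG}\ge(1-1/\mathsf e+c'/\ln L)V$, where $c'>0$ depends only on $\varepsilon$. For large $L$, the factor $\mathsf e^{-2/L}$ in (12) costs less than half of this margin.

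**From Poisson arrivals to $T$ rounds.** Let $\mathrm{OPT}_k$ be the expected optimum on $k$ i.i.d. arrivals. Applying (1) to a random subset of the arrivals gives $\mathrm{OPT}_k\ge\min(1,k/T)\,\mathrm{OPT}_T$. Subadditivity gives $\mathrm{OPT}_k\le k\,\mathrm{OPT}_T$.

Put $\beta=T^{-1/3}$, and simulate the Poisson policy for the rates $(1-\beta)r_j$. The simulation needs $N\sim\mathsf{Pois}((1-\beta)T)$ arrivals. Use the real arrivals in order, followed by fictitious ones if $N>T$.

The Poisson tail bound gives $\mathsf E(N-T)^+=O(\beta)$. So the simulated optimum is at least $(1-O(\beta))\,\mathrm{OPT}_T$, and discarding the fictitious workers costs $O(\beta)\,\mathrm{OPT}_T$. Since $L\le T$, this loss is less than half the margin once $T$ exceeds an absolute constant $T_0$.

For $T\le T_0$, assign each arrival independently according to the label frequencies of the $T$-round optimum. By submodularity, each round closes at least a $1/T$ fraction of the expected gap to $\mathrm{OPT}_T$. The CR is thus at least $1-(1-1/T)^T$, which exceeds $1-1/\mathsf e$ by an absolute constant. ☐

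## D. Proof of Theorem 2

Let $h$ be the largest integer with $h\le b$ and $h^{3h+1}\le D$. Then $h\le\ln D$ and $1/h=O(\ln\ln D/\ln D+1/b)$. It suffices to prove the bound $1-1/\mathsf e+O(1/h)$. We may assume that $h$ is large, since otherwise the claim is trivial for large $C$.

**The instance.** There are $n=h^{3h}$ tasks. The worker types form $h$ columns of $m=nh^2$ types each, and every type has rate $1/h^2$. The graph is complete, so $L=T=hn\le D$. Each task arranges the types into $m$ *rows*, each containing one type from every column. It does so by permuting each column independently and uniformly at random.

There are $K=h^5$ skills, each of weight $1/K$. A skill is a function $s:[m]\to[h]$. For a given task, the type in row $x$ and column $y$ covers $s$ if $s(x)=y$. Thus a full row covers every skill, and $\Delta=m/h^2=n$.

Choose the skills independently and uniformly. A fixed set of $k$ positions in distinct rows covers a $1-(1-1/h)^k$ fraction of the skills in expectation. By Hoeffding's inequality, it exceeds this by more than $1/h$ with probability at most $\mathsf e^{-2h^3}$. There are $\mathsf e^{O(h^2\ln h)}$ such sets with $k\le2h$, so we can fix skills for which none of them does.

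In particular, a single type covers weight at most $2/h$. Since $1-\mathsf e^{-x}\le1-2/\mathsf e+x/\mathsf e$, any $k$ types in distinct rows cover weight at most

$$1-\frac2{\mathsf e}+\frac k{\mathsf e h}+O(1/h).\tag{13}$$

For $k>2h$, this bound holds because it exceeds $1$.

**Online policies.** Fix any arrangement of the rows. Call an assignment *opening* if it gives a task its first worker from some row. There are at most $T=hn$ opening assignments. By (13), their total value is at most $n(1-1/\mathsf e+O(1/h))$.

After an opening assignment, the other types of that row arrive at most $h/h^2=1/h$ times in expectation. So the expected number of useful assignments that are not opening is at most $T/h=n$. They add at most $2n/h$ in value. Hence every policy earns at most $n(1-1/\mathsf e+O(1/h))$.

**The offline optimum.** The number of distinct types that arrive in a column has mean at least $n(1-h^{-2})$ and variance at most $n$. With probability $1-O(1/h)$, it is therefore at least $n(1-1/h)$ in every column.

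On this event, process $n(1-2/h)$ tasks in turn. Give each task a full row of arrived and unused types, if it has one. At every step, each column has at least $n/h=m/h^3$ available types, and the current task's rows are independent of these sets.

The expected number of fully available rows is thus at least $mh^{-3h}=h^2$. The indicators of these rows are pairwise nonpositively correlated. By Chebyshev's inequality, some row is available with probability at least $1-h^{-2}$.

Averaged over the arrangements, $\mathrm{OPT}\ge n(1-O(1/h))$, using at most $h\le b$ workers per task. Fix an arrangement that attains this average. ☐
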